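# Noise-Free Differential Privacy at Optimal Density via Sparse Gaussian and Random-Phase Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

A secret Gaussian Johnson–Lindenstrauss (JL) sketch of a well-spread dataset is differentially private, with no added noise. Such a sketch is dense, however, and the standard sparse transforms are not private. We show that sparse sketches can be as private as dense ones, and determine how sparse they can be. For data in dimension $d$ with leverage scores at most $\tau$, the sparsified Gaussian sketch with $s$ rows and density $p$ has a sharp threshold at $p=\tau\log(dsp/\delta)$. Above it, the $(\varepsilon,\delta)$ guarantee of the dense sketch holds with the same leading constant. Below it, no finite $\varepsilon$ is possible, and a nearly identical lower bound holds for every sketch distribution. We also prove that the Kane–Nelson transform becomes private when its signs are replaced by random phases. This gives a single distribution with the optimal JL dimension, the best known JL sparsity and the privacy of the Gaussian sketch, answering questions of Blocki et al. and of Upadhyay.

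## 1 Introduction

Random projections are a basic way to compress a dataset $X\in\mathbb R^{n\times d}$. If $S\in\mathbb R^{s\times n}$ is a JL sketch, then $SX$ approximates the variance of the data in any given direction, which is the information needed for least squares or for cut queries in a graph. Blocki et al. (2012) discovered that a secret Gaussian sketch also makes $SX$ differentially private, provided that $X$ has no small singular value. Sheffet (2017) applied this mechanism to regression, and Lev et al. (2025) sharpened its analysis.

A Gaussian sketch spends $s$ operations on each nonzero entry of $X$. Sparse transforms (Dasgupta et al., 2010; Kane & Nelson, 2014) are cheaper: for distortion $\xi$, the cost scales as $1/\xi$ instead of $1/\xi^2$. Blocki et al. left open whether their result extends to sparse transforms. Upadhyay (2014) gave counterexamples for the known ones, and asked whether some distribution over sparse matrices combines the optimal JL property, fast multiplication and privacy. To our knowledge, the existing privacy guarantees for sparse JL matrices all rely on added noise.

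**Contributions.** We answer these questions positively, with matching lower bounds.

- We prove limits that hold for every sketch distribution, on its density and on the leverage it can protect.
- We locate the privacy threshold of sparsified Gaussian sketches, including its constant. Above the threshold, sparsity costs nothing to first order.
- We construct a private sketch with the dimension and column sparsity of Kane and Nelson. Its entries are bounded and its output is not conditionally Gaussian, so we control the likelihood ratio through a flow on the torus of phases.

**Notation.** The rows of $X$ are $x_1,\dots,x_n$, and $A^\dagger$ is the pseudo-inverse of $A$. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $\log_+=\max(\log,0)$. Throughout, $\tau\in(0,1]$, $\xi,\beta,\delta\in(0,1/2]$ and $M=\log(4/\delta)$.

## 2 Privacy of Secret Sketches

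This section states the privacy model and the limits that apply to all sketches.

### 2.1 Setting

A sketch is a random matrix $S$ drawn independently of the data. Only $SX$ is published.

**Definition 1 (Adjacency).** Matrices $X,X'\in\mathbb R^{n\times d}$ are $\tau$-adjacent if $X'$ is obtained by replacing a zero row of $X$ with a vector $x$, and every row $z$ of $X'$ lies in the row space of $X$ and satisfies $z^\top(X^\top X)^\dagger z\le\tau$.

**Definition 2 (Private sketch).** Laws $P,Q$ are $(\varepsilon,\delta)$-indistinguishable if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for all events $E$. A sketch is $(\varepsilon,\delta)$-private at leverage $\tau$ if the laws of $SX$ and $SX'$ are $(\varepsilon,\delta)$-indistinguishable for all $\tau$-adjacent $X,X'$.

**Definition 3 (JL property).** A sketch is $(\xi,\beta)$-JL if $\mathbb P(|\|Sv\|^2-1|>\xi)\le\beta$ for every unit vector $v\in\mathbb R^n$.

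The leverage condition holds when all rows have norm at most $1$ and $X^\top X\succeq\tau^{-1}I$. For bounded rows it can always be enforced by padding, as explained after Corollary 2.

Our benchmark is the dense Gaussian sketch. Its privacy loss is an affine function of a $\chi^2_s$ variable, and the usual tail bounds give
$$\varepsilon_{\rm dense}=\tau\sqrt{sM}+\tau M+s\tau^2/4.\tag{1}$$

### 2.2 Limits for Arbitrary Sketches

Call a column of $S$ *$p$-exposed* if it has a nonzero entry in a row with at most $pn$ nonzero entries.

**Theorem 1.** Let $N=\lceil1/\tau\rceil$, $n>dN$ and $p'=pn/(n-N)<1$. Let $S$ be any sketch, and let $\pi$ be its expected fraction of $p$-exposed columns. If $S$ is $(\varepsilon,\delta)$-private at leverage $\tau$ for some finite $\varepsilon$, then
$$\delta\ge\frac\pi2\min\{1,\ d(1-p')^N\}.$$

*Proof sketch.* Take $N$ copies of each basis vector. A sparse row may miss every copy of one of them, which leaves an exact zero in the output. A new record is detected when it disturbs that zero. ∎

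In a JL sketch, each column is nonzero with probability at least $1/2$. If its rows have density at most $p$ and $\delta<1/4$, privacy therefore requires
$$p\ge(1-o(1))\,\tau\log(d/4\delta)\qquad\text{as }p,\tau\to0\text{ and }n\tau\to\infty.\tag{2}$$
Accuracy also limits the leverage, whatever the density.

**Proposition 1.** Let $\beta<1/4$, $\delta\le\varepsilon\beta$, $\tau\le\xi$ and $n\ge8/\tau$. If a $(\xi,\beta)$-JL sketch is $(\varepsilon,\delta)$-private at leverage $\tau$, then $\tau\le11\varepsilon\xi/\log(1/4\beta)$.

**Remark 1.** Two features of the positive results below cannot be dropped. First, the leverage of all rows must be bounded. The attack of Theorem 1, with $N=1$, applies to $X=\gamma I_d$ however large $\gamma$ is. Second, the entries of $S$ cannot take finitely many values. In that case $SX$ has finite support, and a generic $x$ moves the output outside it whenever the corresponding column of $S$ is nonzero.

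## 3 Private Sparse Sketches

We now give two constructions. The first has a sharp threshold, and the second has the optimal JL property on all of $\mathbb R^n$.

### 3.1 Sparsified Gaussian Sketches

**Definition 4.** A $p$-sparsified Gaussian ($p$-SG) sketch has entries $S_{rj}=B_{rj}G_{rj}/\sqrt{sp}$, where the $B_{rj}$ are Bernoulli$(p)$, the $G_{rj}$ are standard normal, and all are independent.

Ailon & Chazelle (2009) used this matrix to embed vectors without large coordinates, such as the vectors $Xv$ when $X$ has small leverage. We take its name from El Ahmad et al. (2023) and, as they do, argue conditionally on the Bernoulli variables.

**Theorem 2.** Let $S$ be a $p$-SG sketch.

(i) For each $\eta\in(0,1)$ there is a constant $C_\eta$ such that, if
$$p/\tau\ge(1+\eta)\log_+(dsp/\delta)+C_\eta,$$
then $S$ is $(\varepsilon,\delta)$-private at leverage $\tau$ with
$$\varepsilon=(1+\eta)\,\tau\sqrt{sM}+C_\eta(\tau M+s\tau^2),$$
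provided that this value is at most $1$.

(ii) Conversely, let $N=\lceil1/\tau\rceil$ and $n>dN$. If $S$ is $(\varepsilon,\delta)$-private at leverage $\tau$ for some finite $\varepsilon$, then
$$\delta\ge1-\exp\Big(-\frac{sp}2\min\{1,\ d(1-p)^N\}\Big).$$

*Proof sketch.* Given its Bernoulli variables, a row of the output is Gaussian. Above the threshold its covariance is well conditioned, and including the new record changes one variance by a factor of about $1+\tau/p$. The record is included with probability $p$, which cancels the factor $1/p$. A badly conditioned row matters only when it includes the record, so the logarithm contains $sp$ rather than $s$. ∎

**Corollary 1 (Sharp threshold).** Let $p,\tau,\delta\to0$ with $sp\ge1$ and $n>d\lceil1/\tau\rceil$, and suppose that $p/(\tau\log(dsp/\delta))\to\kappa$.

- If $\kappa<1$, the $p$-SG sketch is eventually not $(\varepsilon,\delta)$-private at leverage $\tau$ for any finite $\varepsilon$.
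- If $\kappa>1$, $s/M\to\infty$ and $\varepsilon_{\rm dense}\le1/2$, it is $((1+o(1))\varepsilon_{\rm dense},\delta)$-private at leverage $\tau$.

*Proof.* For $\delta<1/4$ and $sp\ge1$, part (ii) forces $dsp(1-p)^N\le4\delta$, which fails when $\kappa<1$. In the second case, $\tau M$ and $s\tau^2$ are $o(\tau\sqrt{sM})$, and part (i) eventually applies for every sufficiently small fixed $\eta$. ∎

By (2), no JL distribution has a smaller threshold constant when $sp=(d/\delta)^{o(1)}$.

### 3.2 Random-Phase Sketches

The column norms of a $p$-SG sketch fluctuate, which makes it inaccurate on coordinate vectors at low density. Kane & Nelson (2014) avoid this by placing a fixed number of signs in each column, but Remark 1 rules out signs. Random phases are continuous and still fix the column norm.

**Definition 5.** Let $s=kt$ and $p=1/k$, and split the $s$ rows into $t$ blocks of size $k$. A random-phase sketch $S\in\mathbb C^{s\times n}$ has one nonzero entry in each column and each block. Its position is uniform in the block, and its value is $e^{i\theta}/\sqrt t$ with $\theta$ uniform on $[0,2\pi)$. All these choices are independent.

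Separating real and imaginary parts gives an equivalent real sketch with $2s$ rows and $2t$ nonzero entries per column.

**Theorem 3.** Let $S$ be a random-phase sketch.

(i) For every unit vector $v\in\mathbb R^n$,
$$\mathbb P\big(|\|Sv\|^2-1|>\xi\big)\le2\exp\big(-\min\{s\xi^2/64,\ t\xi/16\}\big).$$

(ii) There is a universal constant $C$ such that, if $p/\tau\ge C\log(dt/\delta)$, then $S$ is $(\varepsilon,\delta)$-private at leverage $\tau$ with $\varepsilon=C\tau(\sqrt{sM}+M)$, provided that this value is at most $1$.

*Proof sketch.* For (ii), we absorb the contribution of the new record to a row by rotating the phases of the other records in that row. The Jacobian of this rotation controls the likelihood ratio. Invariance under sign changes gives bounds that do not depend on $d$, and averaging over the phase of the new record cancels the first-order term. ∎

**Corollary 2.** Let $\varepsilon\in(0,1]$ and $L=\log(d/(\xi\beta\delta))$. There is a real $(\xi,\beta)$-JL sketch with $O(L/\xi^2)$ rows and $O(L/\xi)$ nonzero entries per column that is $(\varepsilon,\delta)$-private at leverage $\tau=c\,\varepsilon\xi/L$, where $c>0$ is universal.

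*Proof.* Take $k=\lceil4/\xi\rceil$ and $t=\lceil16L/\xi\rceil$, so that part (i) gives the JL property. We have $s\le85L/\xi^2$, $M\le L$, $\log(dt/\delta)\le3L$ and $p/\tau\ge L/(5c)$. Part (ii) applies when $c$ is small enough. ∎

Consider the regime where $\beta$ is small, $\delta\le\varepsilon\beta$, $L=O(\log(1/\beta))$ and $n$ is large. Up to constants, the number of rows is optimal even without privacy (Jayram & Woodruff, 2013), the sparsity is that of Kane and Nelson, and the leverage is optimal by Proposition 1. For constant $\varepsilon$, Theorem 1 shows that row density $\Omega(\xi)$ is necessary at this leverage.

**Computation on arbitrary data.** Let $X$ be any matrix with rows of norm at most $1$. Append $N=\lceil1/\tau\rceil$ copies of $I_d$ to obtain $\bar X$, and publish $S\bar X$ with the sketch of Corollary 2. This is the usual ridge padding, split into unit rows. The release is $(\varepsilon,\delta)$-differentially private under addition or removal of a record, with no further assumption on $X$. For each $v$, with probability at least $1-\beta$,
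$$\big|\|S\bar Xv\|^2-N\|v\|^2-\|Xv\|^2\big|\le\xi\|Xv\|^2+O(L/\varepsilon)\|v\|^2.$$
The padding is sketched once, independently of the data. Each nonzero entry of $X$ then costs $O(L/\xi)$ operations, against $O(L/\xi^2)$ for the dense mechanism.

**Related works.** The closest results are the dense analyses of Blocki et al. (2012) and Lev et al. (2025), which use the exact Gaussian law of the output. Upadhyay (2014) addressed his question through a fast transform with a Walsh–Hadamard factor, which is not a sparse matrix. Kenthapadi et al. (2013), Pagh & Thorup (2022) and Das & Dasgupta (2025) combine sparse sketches with added noise, and the last of these also exploits secrecy of the sketch. Sparse matrices with random phases are standard for complex-valued linear algebra (Martinsson & Tropp, 2020).

Our proofs adapt three known ideas. Lemma 1 is a form of privacy amplification by sampling and by random allocation (Abadi et al., 2016; Feldman & Shenfeld, 2025). Lemma 2 lifts a translation to a vector field, as in Malliavin calculus, and bounds the density of its flow by the argument of Cruzeiro (1983). The proof of Theorem 3(i) follows the approach of Cohen et al. (2018).

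## 4 Conclusion

Sparse sketches are private without added noise once their density exceeds the leverage by a logarithmic factor, and that factor is necessary. The threshold is sharp for sparsified Gaussian sketches, and random phases attain its order together with the optimal JL dimension. We have not determined the threshold constant for phases, nor whether the factor $sp$ in the logarithm is necessary for every distribution. Our results assume exact real arithmetic, as do those of Blocki et al., and the density lower bounds do not cover mechanisms that round or perturb their output.

## A Technical Proofs

We use four published results.

- **Matrix Chernoff** (Tropp, 2012, Theorem 1.1). Let $W_j$ be independent positive semidefinite $d\times d$ matrices with $\|W_j\|\le R$ and $\sum_j\mathbb EW_j=\mu I$. For $a\in(0,1)$,
$$\mathbb P\Big(\lambda_{\min}\Big(\sum_jW_j\Big)\le a\mu\Big)\le d\,e^{-(1-a+a\log a)\mu/R}.$$
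For $a=1/2$, this is at most $de^{-\mu/(8R)}$.
- **Hypercontractivity** (O'Donnell, 2014, Theorem 9.21). A polynomial $f$ of degree at most $2$ in independent signs satisfies $\|f\|_q\le q\|f\|_2$ for $q\ge2$.
- **Decoupling** (Vershynin, 2018, Theorem 6.1.1 and Remark 6.1.3). For independent centered $U_i$, an independent copy $(U_i')$ and convex $F$, we have $\mathbb EF(\sum_{i\ne j}U_iU_j)\le\mathbb EF(4\sum_{i,j}U_iU_j')$.
- **Negative association** (Joag-Dev & Proschan, 1983). The probability that a uniform subset of fixed size meets each of several disjoint sets is at most the product of the individual probabilities.

### A.1 Proof of Theorem 1 and Theorem 2(ii)

Let $X$ contain $N$ copies of each basis vector $e_i$, with all other rows zero. Let $X'$ replace the zero row $j$ with $x=\zeta(1,\dots,1)$. The pair is $\tau$-adjacent for $0<\zeta\le d^{-1/2}$.

Let $E_\zeta$ be the set of outputs having an entry with absolute value in $(0,\sqrt\zeta]$. Then $\mathbb P(SX\in E_\zeta)\to0$ as $\zeta\to0$. Let $F$ be the event that, for some $r$ and $i$, we have $S_{rj}\ne0$ while row $r$ of $S$ vanishes on all copies of $e_i$. On $F$, $(SX')_{ri}=\zeta S_{rj}$, so $SX'\in E_\zeta$ for all small $\zeta$. Privacy and Fatou's lemma give
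$$\delta\ge\mathbb P(F).$$

We use the inequality $1-(1-q)^d\ge\frac12\min\{1,dq\}$ for $q\in[0,1]$. For a $p$-SG sketch, each row independently realizes $F$ with probability $p(1-(1-q)^d)$, where $q=(1-p)^N$. This proves Theorem 2(ii).

For a general sketch, average $\delta\ge\mathbb P(F)$ over a uniform permutation of the data rows. The position $j$ is $p$-exposed with probability $\pi$. Condition on $S$ and on such a $j$, and fix a row that exposes it, with $w\le pn$ other nonzero entries. This row misses all copies of a given $e_i$ with probability
$$q=\prod_{l=0}^{N-1}\Big(1-\frac w{n-1-l}\Big)\ge(1-p')^N.$$
By negative association, it misses some $e_i$ with probability at least $1-(1-q)^d$. This proves Theorem 1. ∎

### A.2 Proof of Proposition 1

Let $N=\lceil1/\tau\rceil$ and $m=\lceil5\xi N\rceil\le11\xi/\tau$. For $0\le l\le m$, let $X_l$ have its first $N+l$ rows equal to $e_1$ and the others zero. Consecutive matrices are $\tau$-adjacent.

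Since $(1+\xi)N<(1-\xi)(N+m)$, the event $\|SX_le_1\|^2>(1+\xi)N$ has probability at most $\beta$ for $l=0$ and at least $1/2$ for $l=m$. Applying privacy $m$ times gives
$$\tfrac12\le e^{m\varepsilon}(\beta+\delta/\varepsilon)\le2\beta e^{m\varepsilon}.$$
Hence $\log(1/4\beta)\le m\varepsilon\le11\varepsilon\xi/\tau$. ∎

### A.3 From One Row to the Whole Sketch

Fix a $\tau$-adjacent pair with $x\neq0$, and put $\mu=p/\tau$. Indistinguishability is unchanged if we rescale $S$ or apply an injective linear map to the row space. We therefore drop the normalizing factor of $S$ and assume that
$$\sum_jx_jx_j^\top=\tau^{-1}I_d,\qquad\|x_j\|\le1,\qquad\|x\|\le1.$$
This may decrease $d$, which only helps. Let $\Sigma_r$ be the sum of $x_jx_j^\top$ over the rows of $X$ with $S_{rj}\ne0$. In both constructions, these rows are selected independently with probability $p$, so $\mathbb E\Sigma_r=\mu I$.

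Call a pair of laws $(P,Q)$ *$(K,\nu,\omega)$-close* if there are jointly distributed variables $Z\sim P$ and $h$ such that
$$\mathbb Eh=0,\qquad-\tfrac12\le h\le K,\qquad\mathbb Ee^{\mu|h|/K}\le K,\qquad\mu^2\mathbb Eh^2\le\nu,\tag{3}$$
and $|\mathbb E[(1+h)f(Z)]-\int f\,dQ|\le\omega$ for all measurable $f$ with values in $[0,1]$. By Jensen's inequality we may replace $h$ with $\mathbb E[h\mid Z]$. Then $(1+h)P$ is a law within total variation distance $\omega$ of $Q$.

**Lemma 1.** Let $\mu,K\ge1$, $\nu\le K$ and $\eta\in(0,1)$, and let $(P_r,Q_r)$ be $(K,\nu,\omega_r)$-close for $r\le s$. Split the indices into blocks of size $k\le1/p$, and let $P=\bigotimes_rP_r$. To define $Q$, select at most one index in each block, each with probability $p$ and independently across blocks, and replace $P_r$ with $Q_r$ at the selected indices. There is $C=C(K,\eta)$ such that, if
$$\varepsilon=\tau\sqrt{2(\nu+\eta)sM}+C(\tau M+s\tau^2)\le1,$$
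then $P$ and $Q$ are $(\varepsilon,\ \delta/2+3p\sum_r\omega_r)$-indistinguishable.

*Proof.* Constants in this proof depend only on $K$ and $\eta$. Replacing each $Q_r$ with $(1+h_r)P_r$ gives a law $\tilde Q$ within total variation distance $p\sum_r\omega_r$ of $Q$. Its density with respect to $P$ is
$$\Lambda=\prod_b(1+Y_b),\qquad Y_b=p\sum_{r\in b}h_r\in[-\tfrac12,K],$$
where $b$ ranges over the blocks. With $T=\sum_bY_b$, we have
$$T-\sum_bY_b^2\le\log\Lambda\le T.$$
Since $e^\varepsilon\le3$, it suffices to show that $\tilde Q(\log\Lambda>\varepsilon)$ and $P(\log\Lambda<-\varepsilon)$ are both at most $2e^{-M}=\delta/2$.

Let $\nu'=\nu+\eta$ and $v=\nu's\tau^2$. Taylor's formula and (3) give $c>0$ such that
$$\mathbb E_Pe^{\alpha ph_r}\le e^{\nu'\alpha^2\tau^2/2}\qquad\text{for }|\alpha|\le c/\tau.\tag{4}$$
If $C$ is large enough, $\varepsilon\le1$ implies $\tau\le c/2$ and $v\le1$.

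*Upper tail.* For $0\le\alpha\le c/(2\tau)$,
$$\mathbb E_{\tilde Q}e^{\alpha(T-v)}\le e^{-\alpha v}\,\mathbb E_Pe^{(1+\alpha)T}\le2e^{v\alpha^2/2}.$$
Markov's inequality with $\alpha=\min\{\sqrt{2M/v},\,c/(2\tau)\}$ gives
$$\tilde Q\big(T>v+\sqrt{2vM}+4\tau M/c\big)\le2e^{-M}.$$

*Lower tail.* In the same way, $P(T<-\sqrt{2vM}-2\tau M/c)\le e^{-M}$. Applying (4) within one block gives
$$P(|Y_b|>y)\le2e^{-y^2/(2\nu'k\tau^2)}+2e^{-cy/(2\tau)}.$$
Note that $k\tau^2\le\tau$. For $\alpha_0=c'/\tau$ with $c'$ small, $\alpha_0y^2$ is therefore at most half of each of the two exponents on $[0,K]$. Hence
$$\mathbb E_Pe^{\alpha_0Y_b^2}=1+\int_0^K2\alpha_0y\,e^{\alpha_0y^2}P(|Y_b|>y)\,dy\le1+C'\alpha_0k\tau^2.$$
The $s/k$ blocks are independent, so $P(\sum_bY_b^2>C's\tau^2+\tau M/c')\le e^{-M}$. A union bound finishes the proof. ∎

### A.4 Proof of Theorem 2(i)

Constants here depend only on $\eta$, and we may assume that $\mu$ exceeds any such constant. Choose $a\in(0,1)$ with $1-a+a\log a\ge1/(1+\eta)$.

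The output rows are independent. Under $X$, row $r$ has the mixture law $P_r=\mathbb E\,\mathcal N(0,\Sigma_r)$. Under $X'$ it has law $(1-p)P_r+pQ_r$, where $Q_r=\mathbb E\,\mathcal N(0,\Sigma_r+xx^\top)$. This is the setting of Lemma 1 with $k=1$.

By matrix Chernoff, the event $\mathcal A=\{\Sigma_r\succeq a\mu I\}$ fails with probability at most $de^{-\mu/(1+\eta)}$. On $\mathcal A$, let $Z$ be the output row and define
$$u=x^\top\Sigma_r^{-1}x\le\frac1{a\mu}\le1,\qquad g=\frac{x^\top\Sigma_r^{-1}Z}{\sqrt u}.$$
Given $\Sigma_r$, the variable $g$ is $\mathcal N(0,1)$ under the first Gaussian law and $\mathcal N(0,1+u)$ under the second. Their likelihood ratio is
$$\mathcal L=(1+u)^{-1/2}\exp\Big(\frac{ug^2}{2(1+u)}\Big).$$
Under either law, $g^2>4\mu$ has conditional probability at most $e^{-\mu}$. With expectations under the first law, set
$$\mathcal G=\mathcal A\cap\{g^2\le4\mu\},\qquad m=\mathbb E[(\mathcal L-1)\mathbf 1_{\mathcal G}],\qquad h=(\mathcal L-1)\mathbf 1_{\mathcal G}-m.$$
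The event $\mathcal A$ has the same probability under both laws, so $|m|\le e^{-\mu}$. Since $1+h=\mathcal L\mathbf 1_{\mathcal G}+\mathbf 1_{\mathcal G^c}-m$, the approximation error is at most
$$\omega=\mathbb P(\mathcal A^c)+2e^{-\mu}\le3de^{-\mu/(1+\eta)}.$$

On $\mathcal G$ we have $ug^2\le4/a$. Thus $1-u/2\le\mathcal L\le e^{2/a}$, and Taylor's formula gives
$$|\mathcal L-1|\le Cu(1+g^2),\qquad\big|\mathcal L-1-\tfrac u2(g^2-1)\big|\le Cu^2(1+g^4).$$
The first three conditions in (3) follow for some $K=K(\eta)$, and
$$\|h\|_2\le\|u\mathbf 1_{\mathcal A}\|_2/\sqrt2+C\mu^{-2}.$$

To bound $u$, write $\Sigma_r^{-1}=\mu^{-1}I-\mu^{-1}\Sigma_r^{-1}(\Sigma_r-\mu I)$. On $\mathcal A$, this gives $u\le\mu^{-1}+\|(\Sigma_r-\mu I)x\|/(a\mu^2)$. Moreover,
$$\mathbb E\|(\Sigma_r-\mu I)x\|^2=p(1-p)\sum_j\|x_j\|^2\langle x_j,x\rangle^2\le\mu.$$
Hence $\mu\|h\|_2\le2^{-1/2}+C\mu^{-1/2}$, and we can take $\nu=(1+\eta)/2$.

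Apply Lemma 1 with $\eta/2$ in place of $\eta$. The leading constant is $\sqrt{1+2\eta}\le1+\eta$. The assumption on $p/\tau$ gives $3sp\,\omega\le9\delta e^{-C_\eta/2}\le\delta/2$. ∎

### A.5 Proof of Theorem 3

#### A.5.1 First claim: accuracy

Let $I_{rj}$ indicate that $S_{rj}\ne0$, and attach an independent uniform phase $\theta_{rj}$ to every entry. Then
$$T:=t(\|Sv\|^2-1)=\sum_r\sum_{i\ne j}I_{ri}I_{rj}\cos(\theta_{ri}-\theta_{rj})v_iv_j.$$
With $B,G$ as in Definition 4, let $T'=\sum_r\sum_{i\ne j}B_{ri}B_{rj}G_{ri}G_{rj}|v_iv_j|$.

Expand $\mathbb ET^q$ into monomials. The phase factor of a monomial has mean zero unless each pair $(r,j)$ occurs an even number of times, and it is bounded by $1$. A product of $l$ distinct indicators has mean $0$ or $p^l$. Since even Gaussian moments are at least $1$, we get $|\mathbb ET^q|\le\mathbb E(T')^q$ for all integers $q\ge0$.

Let $U=\sum_jB_{1j}G_{1j}|v_j|$ and let $U'$ be an independent copy. Given $B$, the variable $U$ is Gaussian, with a variance that lies in $[0,1]$ and has mean $p$. Thus $\mathbb EU^q\le p\,\mathbb EG_{11}^q$ for even $q\ge2$. For $|\alpha|\le1/8$, expanding the exponential gives
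$$\mathbb Ee^{4\alpha UU'}\le1+p^2\big((1-16\alpha^2)^{-1/2}-1\big)\le e^{16p^2\alpha^2}.$$
Decoupling in each row yields $\mathbb Ee^{\alpha T'}\le e^{16tp\alpha^2}$ for $|\alpha|\le1/8$. By the moment comparison, the same bound holds for $T$. Markov's inequality with $|\alpha|=\min\{\xi/(32p),1/8\}$ proves the claim. ∎

#### A.5.2 Second claim: privacy

The main step is the following lemma. All constants in this subsection are universal.

**Lemma 2.** Let $x_1,\dots,x_m,x\in\mathbb R^d$ have squared norms at most $\rho\le c$, with $\sum_jx_jx_j^\top=I$. Let $\theta_1,\dots,\theta_m,\varphi$ be independent uniform phases, and let $Z(\theta)=\sum_je^{i\theta_j}x_j$. There is a function $h(\theta)$ with $\mathbb Eh=0$, $|h|\le1/2$ and $\|h\|_q\le Cq\rho$ for all $q\ge1$, such that for all measurable $f$ with values in $[0,1]$,
$$\big|\mathbb E[(1+h)f(Z)]-\mathbb Ef(Z+e^{i\varphi}x)\big|\le Cd\,e^{-c/\rho}.$$

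*Proof.* Identify $\mathbb C^d$ with $\mathbb R^{2d}$. Set $a_j=e^{i\theta_j}x_j$, $b_j=ia_j$ and $\partial_j=\partial/\partial\theta_j$. Then $\partial_ja_j=b_j$, $\partial_jb_j=-a_j$, and
$$\sum_j(a_ja_j^\top+b_jb_j^\top)=I_{2d}.\tag{5}$$
Let $A=\sum_jb_jb_j^\top$, so that $\mathbb EA=I/2$. Let $G_0\subset G_1\subset G_2$ be the open subsets of the torus on which $\lambda_{\min}(A)$ exceeds $1/4$, $1/5$ and $1/6$, respectively. Matrix Chernoff gives $\mathbb P(G_0^c)\le2de^{-1/(16\rho)}$.

*Step 1: a flow that translates $Z$.* Fix $\varphi$ and let $w=e^{i\varphi}x$. Where $A$ is invertible, define
$$y=A^{-1}w,\qquad V_j=\langle b_j,y\rangle,\qquad r_j^2=\langle a_j,y\rangle^2+\langle b_j,y\rangle^2.$$
Let $\Phi_u$ be the flow of the smooth vector field $V$ on the torus, and let a dot denote differentiation along $V$. Since $\dot Z=\sum_jV_jb_j=w$,
$$Z(\Phi_u\theta)=Z(\theta)+uw.\tag{6}$$
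On $G_2$ we have $\sum_jr_j^2=\|y\|^2\le36\rho$ and $|V_j|\le6\rho$. By (5), the matrix $\dot A=-\sum_jV_j(a_jb_j^\top+b_ja_j^\top)$ has norm at most $6\rho$. For $\rho$ small and $|u|\le1$, the flow is therefore defined on $G_1$, and
$$\Phi_u(G_1)\subset G_2,\qquad\Phi_u(G_0)\subset G_1.$$

*Step 2: the divergence.* We work on $G_2$. Differentiation gives $\partial_ly=A^{-1}(a_lb_l^\top+b_la_l^\top)y$, so $\|\partial_ly\|\le C\sqrt\rho\,r_l$. The divergence of $V$ is $D=\sum_jD_j$, where
$$D_j=\partial_jV_j=\kappa_j\langle a_j,y\rangle+\kappa_j'\langle b_j,y\rangle,$$
$$\kappa_j=\langle b_j,A^{-1}b_j\rangle-1,\qquad\kappa_j'=\langle b_j,A^{-1}a_j\rangle.$$
The coefficients $\kappa_j,\kappa'_j$ are bounded by $C$. Since $\|\partial_lA^{-1}\|\le C\rho$, all their first partial derivatives are bounded by $C\rho$. The product rule and (5) now give
$$|D_j|+|\partial_jD_j|\le Cr_j,\qquad\sum_{j\ne l}(\partial_lD_j)^2\le C\|\partial_ly\|^2+C\rho^2\|y\|^2\le C\rho^2,$$
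where the sum is over $j$, with $l$ fixed. As $|V_j|\le r_j$, it follows that
$$\sum_jD_j^2\le C\rho,\qquad\sum_j|V_j\partial_jD_j|\le C\rho,\qquad\sum_l\sum_{j\ne l}(V_l\partial_lD_j)^2\le C\rho^3.\tag{7}$$

Adding $\pi$ to some of the phases multiplies each pair $(a_j,b_j)$ by a sign $\sigma_j$. This preserves the uniform measure, $A$, $y$ and $G_2$. It multiplies $V_j$, $D_j$ and $\partial_lD_j$ by $\sigma_j$. Conditionally on $\theta$ modulo $\pi$, the variable $D$ is thus a Rademacher sum, and $\dot D=\sum_{j,l}V_l\partial_lD_j$ is a quadratic form in independent signs. Hoeffding's lemma, hypercontractivity and (7) give, for $q\ge1$,
$$\mathbb E[\mathbf 1_{G_2}e^{q|D|}]\le2e^{Cq^2\rho},\qquad\|\mathbf 1_{G_2}(D^2+\dot D)\|_q\le Cq\rho.\tag{8}$$

*Step 3: estimates along the flow.* By Liouville's formula, the Jacobian determinant of $\Phi_u$ on $G_1$ is
$$J_u=\exp\Big(\int_0^uD\circ\Phi_v\,dv\Big).$$
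Let $\psi_u$ be the density of the image of $\mathbf 1_{G_1}d\theta$ under the injective map $\Phi_u$. It vanishes outside $G_2$, and $\psi_u\circ\Phi_u=1/J_u$ on $G_1$. The number $R=\sup_{|u|\le1}\|\psi_u\|_2$ is finite, because $D$ is bounded on $G_2$. For $F\ge0$ and $|u|\le1$, Cauchy–Schwarz gives
$$\mathbb E[\mathbf 1_{G_1}F\circ\Phi_u]=\mathbb E[\psi_uF]\le R\,\|\mathbf 1_{G_2}F\|_2.\tag{9}$$
By Jensen's inequality in $v$, followed by (9) and (8), we obtain for $|q|\ge1$
$$\mathbb E[\mathbf 1_{G_1}J_u^q]\le\sup_{|v|\le1}\mathbb E\big[\mathbf 1_{G_1}e^{|q||D\circ\Phi_v|}\big]\le2Re^{Cq^2\rho}.\tag{10}$$
For $q=-1$, the left side equals $\|\psi_u\|_2^2$. Thus $R^2\le CR$, that is, $R\le C$.

*Step 4: cancellation of the first-order term.* Taylor's formula in $u$ gives
$$H_\varphi:=\mathbf 1_{G_1}\Big(\frac{J_1+J_{-1}}2-1\Big)=\frac{\mathbf 1_{G_1}}2\int_{-1}^1(1-|u|)\,J_u\cdot(D^2+\dot D)\circ\Phi_u\,du.$$
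Let $1\le q\le1/\rho$. By (10), $\|\mathbf 1_{G_1}J_u\|_{2q}\le C$. By (9) and (8), $\|\mathbf 1_{G_1}(D^2+\dot D)\circ\Phi_u\|_{2q}\le Cq\rho$. Let $H$ be the average of $H_\varphi$ over $\varphi$. The inequalities of Hölder and Minkowski yield
$$\|H\|_q\le Cq\rho\qquad\text{for }1\le q\le1/\rho.\tag{11}$$

A change of variables and (6) give
$$\mathbb E[\mathbf 1_{G_1}J_{\mp1}f(Z)]=\mathbb E[\mathbf 1_{\Phi_{\mp1}(G_1)}f(Z\pm w)].$$
By Step 1, both sets $\Phi_{\mp1}(G_1)$ contain $G_0$. Averaging over the sign and over $\varphi$, we obtain
$$\big|\mathbb E[(1+H)f(Z)]-\mathbb Ef(Z+e^{i\varphi}x)\big|\le\mathbb P(G_0^c).\tag{12}$$

*Step 5: truncation.* Let $H'=H\mathbf 1\{|H|\le1/4\}$ and $h=H'-\mathbb EH'$, so that $\mathbb Eh=0$ and $|h|\le1/2$. The bound $\|h\|_q\le Cq\rho$ follows from (11) when $q\le1/\rho$, and from $|h|\le1/2$ otherwise.

Taking $q$ to be a small constant times $1/\rho$ in (11) gives $\mathbb E|H-H'|\le(4\|H\|_q)^q\le e^{-c/\rho}$. Taking $f=1$ in (12) then gives $|\mathbb EH'|\le\mathbb P(G_0^c)+e^{-c/\rho}$. Hence (12) holds with $h$ in place of $H$, with right side $2\mathbb P(G_0^c)+2e^{-c/\rho}$. ∎

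*Proof of Theorem 3(ii).* Condition on the positions of the nonzero entries in all columns of $S$ except that of the new record. Under $X$, the output rows are independent, with laws $P_r$. Under $X'$, one uniform row in each block receives an additional independent term $e^{i\varphi}x$. Let $Q_r$ be the law of row $r$ with this term. This is the setting of Lemma 1 with $k=1/p$.

Suppose that $\Sigma_r\succeq\mu I/2$. After applying $\Sigma_r^{-1/2}$, the records selected by row $r$ and the vector $x$ satisfy the hypotheses of Lemma 2 with $\rho=2/\mu$. The moment bounds on $h$ imply (3), so $(P_r,Q_r)$ is $(K,K,\omega_r)$-close with $K$ universal and $\omega_r=Cde^{-c\mu}$. For any other row, take $h=0$ and $\omega_r=1$. By matrix Chernoff, this second case has probability at most $de^{-\mu/8}$, so $\mathbb E\omega_r\le Cde^{-c\mu}$.

Apply Lemma 1 with $\eta=1/2$. The hypothesis $\varepsilon\le1$ gives $s\tau^2\le\tau\sqrt{sM}$, so the privacy parameter is at most $C\tau(\sqrt{sM}+M)$. The conditioned positions have the same law under $X$ and $X'$. Averaging over them preserves both privacy inequalities, with additive term
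$$\delta/2+3p\sum_r\mathbb E\omega_r\le\delta/2+Ctd\,e^{-c\mu}.$$
This is at most $\delta$ once $\mu$ is a sufficiently large multiple of $\log(dt/\delta)$. ∎
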